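# The Price of Forgetting in Public Health: Restless Bandits with Misreported Adherence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Patients who have stopped taking their medication may tell a health worker that they have not. Mate, Perrault and Tambe bring such reports into restless bandit planning by resetting the planner's belief to a fixed value after each one. This keeps planning fast, but it discards every report except the latest. We ask how much adherence is lost by this forgetting, and how much by the false reports themselves. Let non-adherent patients misreport with probability $\ell_0$ and adherent patients with probability $\ell_1\le\ell_0$. For patients with non-increasing beliefs, whom a call helps most when they are non-adherent, we prove three results on the long-run intervention benefit. (1) The worst-case ratio between the Bayes-optimal policy and the best policy that keeps only the latest report is exactly $1+\sqrt{\ell_0/(1-\ell_1)}$. (2) The worst-case ratio between perfect observation and the Bayes-optimal policy is $1+\frac12\ell_0^{2/3}+O(\ell_0)$. When lies are rare, the worst-case loss from forgetting therefore dominates that from lying. (3) A policy with one bit of memory attains the optimal exponent $2/3$. We also extend the exact formula to patients with split beliefs, and give a guarantee for every emission matrix.

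## KEYWORDS

Restless Multi-Armed Bandits; Collapsing Bandits; Imprecise Observations; Finite Memory; POMDP

## 1 INTRODUCTION

A Community Health Worker (CHW) who supervises tuberculosis treatment can call only a few patients each day. A call encourages the patient to adhere, and the patient's answer helps the CHW decide when to call again. Collapsing Bandits [9] model both effects, under the assumption that the answer is true.

Mate, Perrault and Tambe [10] remove this assumption. In their model the planner assigns a *reset belief* to each possible report and adopts it whenever she hears that report, whatever she believed before. The state of a patient is then just the latest report and its age. They prove threshold optimality results inside this model.

A Bayesian planner would act differently. She would doubt a "yes" that follows ten refusals, and accept a "yes" that follows ten others. Optimality inside the reset model does not say how much this difference matters for real adherence. It also leaves open whether a good choice of reset beliefs could make up for it.

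We answer both questions by comparing three planners with the same budget. The first sees the true state at each call, the second remembers all reports, and the third remembers only the latest. Our contributions are the following.

1. We determine the *price of forgetting*, the worst-case ratio between the second and third planners. It follows a square-root law, so misreporting at a rate of 1% can forfeit 9% of the attainable benefit. No choice of reset beliefs or reward function avoids this.
2. We determine the *price of lying*, the worst-case ratio between the first and second planners, up to an additive $O(\ell_0)$. It follows a two-thirds law with leading constant $1/2$.
3. We give a small change to the reset rule that keeps two chains of states and attains the exponent $2/3$.

The guarantees are uniform over budgets and mixing times, and they do not assume indexability.

## 2 BACKGROUND

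### 2.1 Restless Multi-Armed Bandits

In a Restless Multi-Armed Bandit (RMAB), $N$ controlled Markov chains evolve independently and the planner may act on at most $k$ of them per day. Here an arm is a patient and an action is a call. We use the long-run average criterion.

### 2.2 Whittle's Relaxation

Whittle [13] requires the budget to hold only on average. The problem then splits into single-arm problems, linked by a price per call or, equivalently, a subsidy for passivity. Index policies are built from these single-arm problems and are asymptotically optimal under further conditions [12]. We work with the single-arm problems and return to daily budgets in Section 6.

### 2.3 Related Work

The closest work is [10], whose observation model we study, together with its perfect-observation predecessor [9]. Meshram et al. [11] and Liu et al. [8] keep the full Bayesian belief under noisy observations, and prove indexability under restrictions on the parameters. Guha et al. [2] obtain constant-factor approximations for related bandits in which a play reveals the state. Our Lemma 3 is a duality and potential argument of the kind they use. Herlihy et al. [4] plan without using the arms' states, in order to guarantee fairness.

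For general POMDPs, memoryless policies can be poor and may need to randomize [7]. Kara and Yüksel [5] and Golowich et al. [1] show that a long enough window of observations is near-optimal, under filter stability and observability respectively. Their errors are additive and vanish as the window grows. We keep a single report and seek exact multiplicative ratios.

Hellman and Cover [3] determine the best error of a finite automaton that tests a fixed hypothesis. We borrow two ideas from them: the extreme likelihood ratio limits a small memory, and rare random transitions can stand in for a counter. Our hidden state changes and responds to the planner's actions. We also use the likelihood-ratio tests of Neyman and Pearson [6]. To our knowledge, neither of the two prices has been determined before.

## 3 PROBLEM FORMULATION

On day $t$ a patient is adherent ($S_t=1$) or not ($S_t=0$). From state $s$, the next state is 1 with probability $P^a_{s1}$ if the patient is called and $P^p_{s1}$ otherwise. All four probabilities lie in $(0,1)$. A call in state $s$ yields a report $\omega$ from a finite set $\Omega$ with probability $e_{s\omega}$, independently of everything else.

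Let $\Delta_a=P^a_{11}-P^a_{01}$, $\Delta_p=P^p_{11}-P^p_{01}$ and $\delta_s=P^a_{s1}-P^p_{s1}$. As in [9, 10], these are all positive. We also assume throughout that
$$\Delta_a\le\Delta_p,\quad\text{equivalently}\quad \delta_1\le\delta_0 .$$
Thus a call helps a non-adherent patient at least as much as an adherent one. This is the first of the two conditions for forward thresholds in [10, Thm. 3]. We do not need the second.

Without calls, adherence settles at $b^*=P^p_{01}/(1-\Delta_p)$. For $K\ge1$, let $\mathcal P_K$ be the set of patients with
$$\frac{P^a_{11}-P^a_{01}}{P^a_{11}-b^*}\le K. \tag{1}$$
Every patient belongs to some $\mathcal P_K$. The class $\mathcal P_1$ is given by $P^a_{01}\ge b^*$. These are the *non-increasing belief* patients for whom the fast algorithms of [9, 10] are designed. The others have *split beliefs* [9].

Let $a_t\in\{0,1\}$ indicate a call. The *benefit* and the *rate* of a policy are
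$$B=\liminf_{n}\frac1n\sum_{t\le n}(\mathbb E S_t-b^*),\qquad r=\limsup_n\frac1n\sum_{t\le n}\mathbb E a_t .$$
Ratios of benefits are the long-run form of the intervention benefit metric of [10]. The *gap* after a call is the number of days until the next call.

**Definition 1 (Policy Classes).** *A* true-state *policy sees the state at every call and remembers everything. A* full-memory *policy sees only the reports and remembers everything. A* last-report schedule *draws the gap after report $\omega$ afresh from a fixed distribution $\nu_\omega$ with finite mean. A* last-report *policy is a finite lottery, held once at the start, over such schedules and never calling.*

Write $V_{\rm true}(r)\ge V_{\rm full}(r)\ge V_{\rm last}(r)$ for the suprema of $B$ over the policies in each class with rate at most $r$, where $r>0$.

In the model of [10], the belief is a function of the latest report and its age. Every stationary single-arm policy of that model is therefore a last-report schedule, or else has rate and benefit zero. This holds for all reset beliefs, all reward functions $\rho$ and all subsidies.

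Our analysis rests on the following identity. It says that information is useful only for steering calls toward non-adherent patients.

**Lemma 1.** *For every policy, $J:=\liminf_n\frac1n\sum_{t\le n}\mathbb E[a_t\delta_{S_t}]$ equals $(1-\Delta_p)B$.*

*Proof.* Sum the identity $\mathbb ES_{t+1}-b^*=\Delta_p(\mathbb ES_t-b^*)+\mathbb E[a_t\delta_{S_t}]$ over $t$. □

## 4 THE PRICE OF FORGETTING

### 4.1 A Guarantee for Every Emission Matrix

Discard reports that never occur. Order the rest by increasing $e_{0\omega}/e_{1\omega}$, and let $\omega^*$ be the first, which is the most reassuring one. A *test* is a function $\theta:\Omega\to[0,1]$ that equals 1 before some report and 0 after it. The tests form a continuous path from $\theta\equiv0$ to $\theta\equiv1$. Put $\theta_s=\sum_\omega e_{s\omega}\theta(\omega)$, and note that $\theta_1>0$ unless $\theta\equiv0$. Define
$$\Lambda=\frac{e_{0\omega^*}}{e_{1\omega^*}},\qquad \bar\Lambda=\sup_{\theta\not\equiv0}\frac{\theta_0(1-\theta_1)}{\theta_1}.$$
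Let $\Phi_K(x)$ be the nonnegative root $\eta$ of $\eta^2=x\,(K+(K-1)\eta)$:
$$\Phi_K(x)=\tfrac12\Big((K-1)x+\sqrt{(K-1)^2x^2+4Kx}\Big),\qquad \Phi_1(x)=\sqrt x. \tag{2}$$

**Theorem 1 (Guarantee).** *For every emission matrix, every patient in $\mathcal P_K$ and every $r>0$,*
$$V_{\rm true}(r)\le\big(1+\Phi_K(\bar\Lambda)\big)\,V_{\rm last}(r).$$

*Proof Sketch.* Algorithm 1 imitates an optimal true-state schedule. It tunes a test so that long gaps are exactly as frequent as under perfect observation, which preserves the rate. The only loss comes from long gaps that are given to non-adherent patients. Comparing the two stationary equations bounds this loss by a quadratic inequality. The full proof is in Appendix B. □

**Algorithm 1: Rate-Matched Testing**

1. For the given price per call, find the optimal true-state gaps $T_0\le T_1$, used after states 0 and 1.
2. Let $\pi$ be the fraction of that schedule's gaps that follow state 1.
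3. After report $\omega$, wait $T_1$ days with probability $\theta(\omega)$ and $T_0$ days otherwise.
4. By bisection along the path of tests, choose $\theta$ so that the first option has stationary frequency $\pi$.

### 4.2 A Matching Lower Bound

The next result shows that the loss is due to forgetting: a planner who hears the same reports and remembers them can avoid it.

**Theorem 2 (Lower Bound).** *If the two rows of the emission matrix differ, then for every $K\ge1$,*
$$\sup_{\mathcal P_K,\ r>0}\ \frac{V_{\rm full}(r)}{V_{\rm last}(r)}\ \ge\ 1+\Phi_K(\Lambda).$$

*Proof Sketch.* Consider a patient who needs many calls to resume treatment and then adheres for a long time. A planner with memory confirms the recovery at negligible cost. Under a last-report schedule, the mean gap in state 0 is at least $\Lambda$ times the mean gap in state 1. Such a schedule must either neglect the patient in state 0 or waste calls in state 1. Appendix C quantifies this trade-off. □

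**Lemma 2.** *If $e_{0\omega^*}+e_{1\omega^*}\ge1$, then $\bar\Lambda=\Lambda$. For every emission matrix, $\sqrt{\bar\Lambda}\le\sum_\omega\sqrt{e_{0\omega}e_{1\omega}}$.*

The proof is in Appendix B. On $\mathcal P_1$, the ratio in Theorem 1 is therefore at most one plus the Bhattacharyya coefficient of the two rows.

For *binary reports* write $e_{01}=\ell_0$ and $e_{10}=\ell_1$, where $\ell_0+\ell_1<1$. We call report 1 positive and report 0 negative. The condition in Lemma 2 becomes $\ell_1\le\ell_0$.

**Corollary 1 (Square-Root Law).** *For binary reports with $\ell_1\le\ell_0$,*
$$\sup_{\mathcal P_K,\,r}\frac{V_{\rm full}(r)}{V_{\rm last}(r)}=\sup_{\mathcal P_K,\,r}\frac{V_{\rm true}(r)}{V_{\rm last}(r)}=1+\Phi_K\Big(\frac{\ell_0}{1-\ell_1}\Big).$$
*For non-increasing beliefs this equals $1+\sqrt{\ell_0/(1-\ell_1)}$. For every $\ell_0>0$ it tends to infinity with $K$.*

### 4.3 Application to Reset Beliefs

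Theorem 1 concerns the best last-report policy. In [10], the reset belief after a positive report must exceed $P^p_{11}$. For a patient who rarely lapses, this forces the planner to believe the report almost completely. At a given subsidy, that can be far more costly than forgetting alone.

**Proposition 1.** *Fix binary reports with $\ell_0>0$. There is a sequence of patients in $\mathcal P_1$ and subsidies $m$ with the following property. Choose any reset beliefs such that the positive one exceeds $P^p_{11}$. Let the gaps $u_0\le u_1$ maximize the average belief minus $mr$ in the resulting reset model. Then their true benefit tends to 0, while the best last-report value of $B-mr$ stays above a positive constant.*

The proof is in Appendix C.

## 5 THE PRICE OF LYING

We now ask how much is lost even with unlimited memory. In this section reports are binary, $\ell_1\le\ell_0=\ell$ and $\ell\to0$. The constants in $O(\ell)$ are absolute.

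**Theorem 3 (Two-Thirds Law).**
$$\sup_{\mathcal P_1,\,r}\frac{V_{\rm true}(r)}{V_{\rm full}(r)}=1+\tfrac12\,\ell^{2/3}+O(\ell).$$

*Proof Sketch.* The critical report is the first positive one after a negative one. Let $\alpha$ bound the cost of rechecking it promptly, and let $\gamma$ bound the cost of believing it. Optimality of the true-state gaps lets us take $\alpha\gamma^2\le\frac8{27}\ell^2$. An intermediate gap costs about $\alpha y^2+\gamma(1-y)$, where $y\in[0,1]$ is ours to choose, and the minimum is at most $\frac34(\alpha\gamma^2)^{1/3}$. For a patient with $P^a_{01}=b^*=\ell^{2/3}$, every policy pays this much. The full proof is in Appendices D and E. □

The exponent $2/3$ needs very little memory.

**Definition 2 (Flag Schedules).** *A flag schedule keeps one flag, set to* doubt *or* trust, *and uses the gap $T_0$ or $T_1$ accordingly. A negative report sets the flag to doubt. A positive report preserves trust, and turns doubt into trust with a fixed probability $\theta$.*

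Like the binary model of [10], a flag schedule has two chains of states. The difference is that the reset may depend on the current chain. Let $V_{\rm flag}$ be the value of finite lotteries over flag schedules and never calling.

**Theorem 4 (One Bit Suffices).** *For every patient in $\mathcal P_1$ and every $r>0$,*
$$V_{\rm true}(r)\le\big(1+2^{-1/3}\ell^{2/3}+O(\ell)\big)V_{\rm flag}(r).$$

*Proof Sketch.* The two costs become $\alpha(1/\theta-1)$ and $\gamma\theta$, and we balance them. See Appendix D. □

## 6 APPLICATION TO COHORTS

For a cohort of $N$ different patients, let $U(k)$ be the supremum of $\sum_iV^i_{\rm true}(r_i)$ subject to $\sum_ir_i\le k$. Our upper bounds hold for each patient at each rate, so they hold for cohorts under the average budget. In large cohorts they also survive a daily budget.

**Proposition 2.** *No policy that makes at most $k$ calls per day has total benefit above $U(k)$, even with perfect observations. Suppose that the upper bound of Theorem 1, 3 or 4 gives a factor of at most $1+\eta$ for every patient. Replicate the cohort $n$ times and allow $nk$ calls per day. Then the schedules from that theorem, with staggered restarts, earn at least $n\,U(k)/(1+\eta)-o(n)$.*

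The proof is in Appendix F. Table 1 evaluates Corollary 1 at misreporting rates from the range simulated in [10].

| $\ell_0$ | 0.01 | 0.1 | 0.3 | 0.7 |
|---|---|---|---|---|
| $K=1$ | 9% | 24% | 36% | 46% |
| $K=2$ | 13% | 33% | 49% | 61% |

**Table 1: Worst-case share of the Bayes-optimal benefit that the best last-report policy loses, for $\ell_1=0.01$. The entries are rounded values of $\Phi_K/(1+\Phi_K)$.**

## 7 DISCUSSION AND CONCLUSION

Our ratios are worst cases for long-run adherence. The extremal patients change state slowly, so the losses in a particular six-month program may be much smaller. Theorem 2 concerns single-arm policies, from which index methods are built. It does not cover cohort policies that store one patient's history in the timing of calls to others. We do not know whether the constant $2^{-1/3}$ is the best possible for one bit.

Within this scope, the results show what fixed reset beliefs cost. For non-increasing beliefs, the best last-report policy loses a share of order $\sqrt{\ell_0}$ in the worst case, although only order $\ell_0^{2/3}$ is unavoidable. The smaller order is reached by sometimes rechecking a patient who has just claimed to resume treatment. For split beliefs, forgetting can forfeit almost the entire benefit.

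---

# SUPPLEMENTARY MATERIAL

## A PRICES AND REGRET

Write $p=\Delta_p$ and $v_s=P^a_{s1}-b^*$, so that $0<v_1<1$ and $v_1-v_0=\Delta_a$. Nothing is observed between calls, so we may regard each gap as chosen at the call that starts it. Given a gap $T$, the state at the next call changes from 0 to 1 with probability $f(T)$, and from 1 to 0 with probability $g(T)$, where
$$f(T)=b^*+v_0p^{T-1},\qquad g(T)=1-b^*-v_1p^{T-1},\qquad f(T)+g(T)=1-\Delta_ap^{T-1}. \tag{3}$$
For a fixed patient, both are bounded away from 0 and 1.

Consider the true-state schedule with gap $T_s$ after state $s$. One cycle through the two states has on average $1/f(T_0)$ calls in state 0 and $1/g(T_1)$ calls in state 1. For a price $\lambda\ge0$, let $G$ be the supremum of $J-\lambda r$ over all pairs $(T_0,T_1)$. Both $J$ and $r$ tend to 0 as $\max(T_0,T_1)\to\infty$. Hence $G\ge0$, and the supremum is attained if $G>0$.

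**Lemma 3.** *For each $\lambda\ge0$ there is a number $H$ such that the* regrets
$$R_0(T)=\lambda+GT+Hf(T)-\delta_0,\qquad R_1(T)=\lambda+GT-Hg(T)-\delta_1$$
*are nonnegative for all integers $T\ge1$. Moreover:*

*(a) Let any true-state policy make $M$ calls in $n$ days, and cut its last gap at day $n+1$. Summing over these calls,*
$$\mathbb E\sum\delta_S+\mathbb E\sum R_S(T)\le\lambda\,\mathbb EM+Gn+|H|. \tag{4}$$
*In particular $J\le\lambda r+G$. For a schedule in steady state, the means per call satisfy $\bar\delta+\bar R=\lambda+G\bar T$.*

*(b) If $G>0$ and $(T_0,T_1)$ is optimal, then $R_0(T_0)=R_1(T_1)=0$ and $T_0\le T_1$. If $T_0<T_1$, then $H>0$.*

*(c) Let $\mathcal C$ be a class of policies that contains never calling and is closed under finite lotteries. Suppose that for each $\lambda$ with $G>0$ it contains a policy with $(1+\eta)J-\lambda r\ge G$. Then $V_{\rm true}\le(1+\eta)V_{\mathcal C}$.*

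*Proof.* Averaging over a cycle, the inequality $J-\lambda r\le G$ for a pair $(T_0,T_1)$ reads
$$\frac{\delta_0-\lambda-GT_0}{f(T_0)}\le\frac{\lambda+GT_1-\delta_1}{g(T_1)}.$$
Choose $H$ between the supremum of the left side and the infimum of the right side. Then $R_0,R_1\ge0$.

(a) If $S'$ is the state at the end of the gap, then $\delta_s+R_s(T)=\lambda+GT+H\,\mathbb E[S'-s\mid s,T]$. The last terms telescope, and the gaps sum to at most $n$.

(b) An optimal pair gives equality above, so both regrets vanish. Next,
$$R_0(T)-R_1(T)=H(1-\Delta_ap^{T-1})-(\delta_0-\delta_1)$$
is nonnegative at $T_1$ and nonpositive at $T_0$. The first fact gives $H\ge0$. If $H>0$, the expression is strictly increasing, so $T_0\le T_1$. If $H=0$, both regrets are strictly increasing, so $T_0=T_1=1$.

(c) The function $W=(1+\eta)(1-p)V_{\mathcal C}$ is concave and nondecreasing. Let $\lambda\ge0$ be a supergradient at $r$. By the hypothesis, or by never calling if $G=0$, we have $W(r)-\lambda r\ge G$. By (a), $(1-p)V_{\rm true}(r)\le\lambda r+G\le W(r)$. □

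## B PROOF OF THEOREM 1

Fix $\lambda$ with $G>0$ and an optimal pair $T_0\le T_1$. Let $z$ and $\pi=1-z$ be the stationary fractions of its calls that find states 0 and 1.

Let $z'$ and $\pi'$ be the same fractions for the schedule in step 3 of Algorithm 1. They are positive and continuous in $\theta$. Along the path of tests, $z'\theta_0+\pi'\theta_1$ moves continuously from 0 to 1. So some test $\theta\not\equiv0$ satisfies
$$z'\theta_0+\pi'\theta_1=\pi. \tag{5}$$
The two schedules then have the same mean gap, and hence the same rate $r$.

Put $\varphi=p^{T_0-1}$ and $D=p^{T_0-1}-p^{T_1-1}\ge0$. By (3), the two stationary equations are
$$\pi=b^*+\varphi(zv_0+\pi v_1)-D\pi v_1,$$
$$\pi'=b^*+\varphi(z'v_0+\pi'v_1)-D(z'\theta_0v_0+\pi'\theta_1v_1).$$
Subtracting, and using (5) and $\pi'-\pi=z-z'$, we get
$$(z-z')(1-\Delta_a\varphi)=D\Delta_a\,z'\theta_0. \tag{6}$$
Thus $z=(1+\eta)z'$ for some $\eta\ge0$. By (3) and the balance equation $zf(T_0)=\pi g(T_1)$,
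$$z(1-\Delta_a\varphi)\ge zf(T_0)=\pi g(T_1)\ge\pi v_1D .$$
Combining this with (6) and $\Delta_a\le Kv_1$ gives
$$\eta\pi\le K\theta_0z. \tag{7}$$

Since $\pi'=\pi+\eta z'$, equation (5) says that $\pi(1-\theta_1)=z'(\theta_0+\eta\theta_1)$. Multiply (7) by $(1-\theta_1)/(z'\theta_1)$ and put $q=\theta_0(1-\theta_1)/\theta_1$. This gives
$$\eta^2+\eta\,\theta_0/\theta_1\le Kq(1+\eta).$$
As $\theta_0/\theta_1\ge q$, we obtain $\eta^2\le q(K+(K-1)\eta)$. Therefore $\eta\le\Phi_K(q)\le\Phi_K(\bar\Lambda)$.

The new schedule has $J'=r(z'\delta_0+\pi'\delta_1)\ge r(z\delta_0+\pi\delta_1)/(1+\eta)$. Hence $(1+\Phi_K(\bar\Lambda))J'-\lambda r\ge G$, and Lemma 3(c) completes the proof. □

**Proof of Lemma 2.** A test supported on $\omega^*$ has $q=\Lambda(1-\theta_1)$, and the supremum of these values is $\Lambda$. Any other test has $\theta_1\ge e_{1\omega^*}$, so $q\le(1-e_{1\omega^*})/e_{1\omega^*}$. Under the stated condition this is at most $\Lambda$.

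For the second claim, take a test with $q>0$. There is a $\chi\in(0,\infty)$ such that $e_{0\omega}\le\chi e_{1\omega}$ wherever $\theta(\omega)>0$, and $e_{0\omega}\ge\chi e_{1\omega}$ wherever $\theta(\omega)<1$. Then $\chi\ge\theta_0/\theta_1$, and
$$\sum_\omega\sqrt{e_{0\omega}e_{1\omega}}\ \ge\ \theta_0/\sqrt\chi+(1-\theta_1)\sqrt\chi .$$
The square of the right side is at least $2\theta_0(1-\theta_1)+(1-\theta_1)^2\theta_0/\theta_1=q(1+\theta_1)\ge q$. □

## C PROOF OF THEOREM 2

We may assume $\Lambda>0$. For small $\varepsilon>0$ take
$$P^a_{01}=\varepsilon,\qquad P^a_{11}=1-\varepsilon^3,\qquad p=1-\varepsilon^2,\qquad b^*=P^a_{11}-\Delta_a/K. \tag{8}$$
Thus $P^p_{01}=\varepsilon^2b^*$ and $P^p_{11}=1-\varepsilon^2(1-b^*)$. We have $v_1=\Delta_a/K\to1/K$ and $v_0=-(K-1)v_1$. Also $\varepsilon-\varepsilon^2\le\delta_0\le\varepsilon$ and $0<\delta_1\le\varepsilon^2$. So the patient lies in $\mathcal P_K$.

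Take the budget $r_\varepsilon=\varepsilon v_1$. Below, $r_s$ denotes the long-run number of calls per day that find state $s$. Constants may depend on $K$ and on the emission matrix.

**Last-report policies.** Consider first one schedule. Let $\psi_s$ be the mean of $1+p+\dots+p^{T-1}$ for the gap $T$ that follows a call in state $s$. Since $e_{0\omega}\ge\Lambda e_{1\omega}$ for all $\omega$, we have $\psi_0\ge\Lambda\psi_1$.

Put $w_s=r_s\psi_s>0$. The sum defining $\psi_s$ is at most $T$, so $w_0+w_1\le1$. The expected total of $S_t-b^*$ over the $T$ days after a call in state $s$ is $v_s\psi_s$. Hence
$$\beta:=B/v_1=w_1-(K-1)w_0 .$$
It follows that $w_0\le(1-\beta)/K$. As $\beta>0$ by Lemma 1, we get $w_1/w_0\ge K/(1-\beta)-1$. Since $r_1/r_0\ge\Lambda w_1/w_0$,
$$r\ge r_0\,\Psi(\beta),\qquad\text{where }\ \Psi(x)=1-\Lambda+\frac{\Lambda K}{1-x}.$$

Let $\xi=r_0\delta_0/(\varepsilon^2v_1)$. Lemma 1 gives $\xi\le\beta\le\xi+r/v_1$, and $\delta_0\le\varepsilon$ gives $r_0\ge r_\varepsilon\xi$. Therefore $r\ge r_\varepsilon\,\xi\Psi(\xi)$. This also holds for never calling, with $\xi=0$.

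The function $x\Psi(x)$ is convex and increasing on $[0,1)$. By (2), it equals 1 at $x=1/(1+\Phi_K(\Lambda))$. Applying Jensen's inequality to a lottery of rate at most $r_\varepsilon$, we obtain
$$V_{\rm last}(r_\varepsilon)\le v_1\Big(\frac1{1+\Phi_K(\Lambda)}+\varepsilon\Big). \tag{9}$$

**A full-memory policy.** Let $n_0=\lceil\varepsilon^{-1/4}\rceil$ and $L=\lceil\varepsilon^{-3/2}\rceil$. The policy works in rounds. It calls on $n_0$ consecutive days, and guesses the state from the frequency of a report on which the two rows differ. If the guess is 1, it rests for $L$ days. Then the next round begins.

Call a round *irregular* if the state changes during it or the guess is wrong. We bound the frequency of each cause.

- The daily probability of moving from 1 to 0 is at most $\varepsilon^2$. So state changes occur at rate at most $2\varepsilon^2$.
- For each round, draw in advance $n_0$ reports from each row, and read each report from the row of the current state. If the state is constant, a wrong guess requires one of the two samples to be misleading. By Hoeffding's inequality, this has probability at most $\varepsilon^2$ for small $\varepsilon$.

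Irregular rounds thus occur at rate at most $3\varepsilon^2$. They occupy a fraction $O(\varepsilon^{1/2})$ of the days and use $O(\varepsilon^{7/4})$ calls per day. Regular rounds in state 1 use at most $n_0/L=O(\varepsilon^{5/4})$ calls per day. Regular rounds in state 0 consist entirely of calls in state 0, and Lemma 1 gives
$$r_0\le\varepsilon^2(1-b^*)/\delta_0=r_\varepsilon(1+O(\varepsilon)).$$

Hence the rate is at most $r_\varepsilon(1+o(1))$, and the patient is non-adherent on a fraction $o(1)$ of the days. So $B=1-b^*-o(1)=v_1-o(1)$. A lottery that gives weight $o(1)$ to never calling meets the budget. Comparing with (9) proves the theorem. □

**Proof of Proposition 1.** Use (8) with $K=1$, and let $m=1/(2\varepsilon)$. Both in the reset model and in reality, each report is positive with conditional probability at least $\ell_0$. So gaps $u_0\le u_1$ give a rate between $1/u_1$ and $1/(\ell_0u_1)$.

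In the reset model, the belief stays above $1-L\varepsilon^2$ for $L$ days after a positive report. The gaps $(1,L)$ therefore score at least
$$1-L\varepsilon^2-\frac{1+m}{\ell_0L}=1-O(\sqrt\varepsilon).$$
The maximizing pair scores at most $1-m/u_1$, so $1/u_1=O(\varepsilon^{3/2})$. By Lemma 1, its true benefit is at most $r/\varepsilon=O(\sqrt\varepsilon)$.

On the other hand, $V_{\rm full}(r_\varepsilon)\to1$ and $mr_\varepsilon\le1/2$. By Theorem 1, last-report policies reach $B-mr\ge1/(1+\sqrt{\bar\Lambda})-1/2-o(1)$. The limit is positive, because $\bar\Lambda<1$ by Lemma 2. □

## D PROOF OF THEOREM 4 AND THE UPPER BOUND IN THEOREM 3

Divide $\delta_s,J,\lambda,G,H$ and the regrets by $\delta_0$, so that $\delta_0=1$. Fix $\lambda$ with $G>0$ and an optimal pair $(T_0,T_1)$. If $T_0=T_1$, the optimal schedule needs no observations. So let $d=T_1-T_0\ge1$. Define
$$A=\lambda+GT_0,\quad F=f(T_0),\quad X=Gd,\quad Y=\sqrt{2AH},\quad \alpha=FA,\quad \gamma=\ell Y .$$
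The equation $R_0(T_0)=0$ says that $A+HF=1$. Hence $0<G\le A<1$, and
$$\alpha Y^2=2A^2(1-A)\le\tfrac8{27},\qquad (\alpha\gamma^2)^{1/3}\le\tfrac23\ell^{2/3},\qquad FY\le1 . \tag{10}$$

### D.1 The Shape of the Regrets

**Lemma 4.** *For a patient in $\mathcal P_1$:*

*(a) For $T_0\le T\le T_1$ we have $R_0(T)\le G(T-T_0)$ and $R_1(T)\le A$.*

*(b) $X\le Y+1$ and $X\le Hg(T_1)$.*

*(c) For each $y\in[0,1]$ there is an integer $T_y\in[T_0,T_1]$ with $R_1(T_y)\le Ay^2$ and $R_0(T_y)\le(1-y)Y+3$.*

*Proof.* On $\mathcal P_1$ the function $f$ is non-increasing, which gives the first bound in (a). For $-1\le i<d$, let
$$\sigma_i=R_1(T_1-i-1)-R_1(T_1-i)=Hv_1(1-p)p^{T_1-i-2}-G .$$
This sequence is increasing and convex. Since $T_1$ minimizes $R_1$, we have $\sigma_{-1}\le0\le\sigma_0$. So $R_1(T)\le R_1(T_0)\le A$ on $[T_0,T_1]$, proving (a).

From $\sigma_0\ge0$ and $T_1\ge2$ we get $1-p\ge G/H$. Therefore $\sigma_i\ge G(p^{-i}-1)\ge G^2i/H$ for $i\ge0$. Summing,
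$$A\ge R_1(T_0)\ge G^2d(d-1)/(2H).$$
Thus $G(d-1)\le Y$, and so $X\le Y+1$. Also $0\le R_1(T_0)=H(g(T_1)-g(T_0))-X$. This proves (b).

For $i\ge0$, both $(\sigma_i-\sigma_{-1})/(i+1)$ and $\sigma_{-1}/(i+1)$ are nondecreasing in $i$. Hence so is $\sigma_i/(i+1)$. It follows that for $0\le j\le d$,
$$R_1(T_1-j)=\sum_{0\le i<j}\sigma_i\le\frac{j(j+1)}{d(d+1)}R_1(T_0).$$
Take $j=\max(0,\lfloor yd\rfloor-1)$ and $T_y=T_1-j$. Then $R_1(T_y)\le Ay^2$, and $R_0(T_y)\le G((1-y)d+2)\le(1-y)Y+3$. □

We now analyze two schedules in steady state. For each, the state and the memory at calls form a finite chain with one recurrent class, since a negative report in state 0 is always possible at the next call. Let $z$ be the probability that a call finds state 0.

All gaps will lie in $[T_0,T_1]$. So two consecutive calls find states $(0,1)$ with probability at most $zF$. By stationarity, the same bound holds for $(1,0)$.

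It suffices to prove a bound of the form
$$\bar R\le\mu z+O(\ell)(z+A),\qquad\text{with }\mu\le1. \tag{11}$$
Indeed, $\bar\delta\ge z$, and $\bar\delta+\bar R=\lambda+G\bar T\ge A$ by Lemma 3(a). So (11) gives $\bar R\le\eta\bar\delta$ with $\eta=\mu+O(\ell)$. This says $(1+\eta)\bar\delta\ge\lambda+G\bar T$. Dividing by $\bar T$ gives the hypothesis of Lemma 3(c).

### D.2 The Flag Schedule

Let $\theta_*=\min(1,\sqrt{\alpha/\gamma})$ and $\mu=\alpha(1/\theta_*-1)+\gamma\theta_*$. If $\gamma\le\alpha$, then $\mu=\gamma\le(\alpha\gamma^2)^{1/3}$. Otherwise $\mu=(\alpha\gamma^2)^{1/3}\theta_*^{1/3}(2-\theta_*)$, and $x^{1/3}(2-x)$ is largest at $x=1/2$. In both cases, by (10),
$$\mu\le2^{-1/3}\ell^{2/3}\qquad\text{and}\qquad\mu\le2\sqrt{\alpha\gamma}. \tag{12}$$

Use the flag schedule with $\theta=\max\{\theta_*,\min(1,1/X)\}$. With the flag read after the report, let
$$w=\Pr(\text{state }0,\text{ trust}),\qquad s=\Pr(\text{state }1,\text{ doubt}),\qquad t=\Pr(\text{state }1,\text{ trust}).$$
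By Lemma 4(a), $\bar R\le wX+sA$. Put $\theta'=\theta(1-\ell_1)$. Conditioning on the previous call gives
$$w\le\ell(\theta z+zF+w),\qquad s\le(1-\theta')(s+zF)+\ell_1(t+zF).$$

By Lemma 4(b) and (10), $\theta X\le\theta_*Y+2$ and $FX\le2$. So the first inequality yields
$$wX\le\frac{z\ell(\theta+F)X}{1-\ell}\le z\gamma\theta_*+O(\ell)z .$$

Next, $t\,g(T_1)\le zF$, so Lemma 4(b) gives $tX\le zFH\le1$. Hence $t/\theta\le t\max(1,X)\le1$. Also $\alpha/\theta_*\le\mu+\alpha\le2$. So the second inequality yields
$$sA\le z\alpha\Big(\frac{1+\ell_1}{\theta'}-1\Big)+\frac{\ell_1tA}{\theta'}\le z\alpha\Big(\frac1{\theta_*}-1\Big)+O(\ell)(z+A).$$
Adding the two bounds gives (11). With (12), this proves Theorem 4. □

### D.3 The Constant One Half

Suppose first that $X>1/\ell$. Then $Y\ge1/\ell-1$, and (10) gives $\alpha\gamma\le\ell/Y=O(\ell^2)$. By (12), the flag schedule already has $\mu=O(\ell)$.

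Now suppose that $X\le1/\ell$. Use the gap $T_0$ after a negative report, the gap $T_y$ of Lemma 4(c) after a positive report that follows a negative one, and $T_1$ after two positive reports. Regret arises only in the following cases.

- *State 1, a positive report, and state 0 at the previous call.* The probability is at most $zF$ and the regret is at most $Ay^2$.
- *State 1, and a false negative at this call or the previous one.* The probability is at most $2\ell_1$ and the regret is at most $A$.
- *State 0, and a positive report after a negative one.* The probability is at most $z\ell$ and the regret is at most $(1-y)Y+3$.
- *State 0, and two positive reports.* The previous call either found state 1 or received a lie. So the probability is at most $\ell(zF+z\ell)$, and the regret is at most $X$.

Since $(F+\ell)X\le3$, inequality (11) holds with $\mu=\min_{y\in[0,1]}\{\alpha y^2+\gamma(1-y)\}$.

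If $\gamma\ge2\alpha$, take $y=1$ to get $\mu^3\le\alpha^3\le\alpha\gamma^2/4$. Otherwise take $y=\gamma/(2\alpha)$ to get
$$\mu^3\le\alpha\gamma^2\cdot2y(1-y/2)^3\le\tfrac{27}{64}\,\alpha\gamma^2 .$$
By (10), $\mu\le\frac34\cdot\frac23\ell^{2/3}=\frac12\ell^{2/3}$ in both cases. □

## E PROOF OF THE LOWER BOUND IN THEOREM 3

A planner whose reports have error probabilities $(\ell/(1-\ell_1),0)$ can simulate reports with error probabilities $(\ell,\ell_1)$. She turns each positive report into a negative one with probability $\ell_1$. Since $\ell/(1-\ell_1)=\ell+O(\ell^2)$, it suffices to treat $\ell_1=0$.

Let $\varepsilon=\ell^{2/3}<1/3$ and take
$$P^a_{01}=b^*=\varepsilon,\qquad P^a_{11}=1-h^2,\qquad p=1-h .$$
For small $h$, this patient lies in $\mathcal P_1$ and has $f\equiv\varepsilon$. We let $h\to0$ with $\ell$ fixed. Normalize $\delta_0=1$ as before and set $\lambda=2/3$. Then $\delta_1=O(h)$, and $G=O(h)$ by Lemma 1.

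**The regrets.** If $G=0$, then $R_0\ge0$ would give $H\ge1/(3\varepsilon)$, while $R_1\ge0$ would give $H(1-\varepsilon)\le2/3$. These are incompatible, so $G>0$. Consequently $T_0=1$, $R_0(T)=G(T-1)$ and $H\varepsilon=1/3-G$. With $C=(1-\varepsilon)/(3\varepsilon)$, we have uniformly in $T$
$$R_1(T)=\tfrac23+GT-C(1-e^{-hT})+O(h).$$

Pass to a sequence of values of $h$ along which $G/h\to\Gamma$. Then $Q(t)=\frac23+\Gamma t-C(1-e^{-t})$ is nonnegative for $t\ge0$. As $C>2/3$, this forces $\Gamma>0$. So $hT_1$ is bounded, and along a subsequence it tends to a zero $t_*>0$ of $Q$.

From $Q(t_*)=Q'(t_*)=0$ we get $\Gamma=Ce^{-t_*}$ and $1-(1+t_*)e^{-t_*}=2\varepsilon/(1-\varepsilon)$. Hence
$$t_*=2\sqrt\varepsilon\,(1+O(\sqrt\varepsilon)),\qquad\Gamma=\frac{1+O(\sqrt\varepsilon)}{3\varepsilon}.$$
On $[0,t_*]$ we have $Q''\ge\Gamma$, so $Q(t)\ge\Gamma(t_*-t)^2/2$ there.

Define
$$\mu_h=\min_T\{\varepsilon R_1(T)+(1-\varepsilon)\ell R_0(T)\}.$$
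The minimum is attained at some $T\le T_1$, because $R_0$ is increasing and $R_1(T_1)=0$. Writing $t=(1-y)t_*$, we obtain
$$\liminf_h\mu_h\ge(1-O(\sqrt\varepsilon))\min_{y\in[0,1]}\Big\{\frac{2\varepsilon}3y^2+\frac{2\ell}{3\sqrt\varepsilon}(1-y)\Big\}=\tfrac12\ell^{2/3}-O(\ell). \tag{13}$$

**Every policy pays this regret.** A negative report proves that the state is 0. Whatever the following gap, the next call then finds state 1 with probability $\varepsilon$, and finds state 0 with a positive report with probability $(1-\varepsilon)\ell$. A full-memory policy sees the same history in these two events, so its next gap has the same law in both. Its expected regret at that call is therefore at least $\mu_h$.

Fix a horizon $n$ and let $J_n=\mathbb E\sum\delta_S$. The expected number of calls in state 0 is at least $J_n-\delta_1\mathbb EM$. Each such call gives a negative report with probability $1-\ell$, and at most one of these reports has no later call. So (4) yields
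$$J_n+\mu_h\big((1-\ell)(J_n-\delta_1\mathbb EM)-1\big)\le\lambda\,\mathbb EM+Gn+H .$$

Let $r^*$ be the rate of the optimal pair, and let $J^*=\lambda r^*+G$ be its value of $J$. Note that $r^*\le\frac32J^*$. Every full-memory policy with rate at most $r^*$ therefore satisfies
$$\big(1+(1-\ell)\mu_h\big)J\le\big(1+\tfrac32\mu_h\delta_1\big)J^* .$$
Here $\mu_h\le\varepsilon R_1(1)\le1$ and $\delta_1\to0$. Letting $h\to0$ and using (13) completes the proof. □

## F PROOF OF PROPOSITION 2

**The benchmark.** The function $U$ is concave and nondecreasing. Let $m\ge0$ be a supergradient at $k$, and give patient $i$ the price $\lambda_i=m(1-p_i)$. Then
$$U(k)-mk\ge\sum_i\sup_r\big(V^i_{\rm true}(r)-mr\big)\ge\sum_i\frac{G_i}{1-p_i}.$$
Under a cohort policy, the noise that drives the other patients acts as private randomness for patient $i$. So (4) applies to each patient. Divide it by $1-p_i$ and sum over $i$. By Lemma 1, the total benefit is at most $mk+\sum_iG_i/(1-p_i)\le U(k)$.

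**The daily budget.** Fix $\zeta>0$. Apply Lemma 3(c) to finite lotteries over the schedules constructed above. This gives lotteries with total rate at most $k$ and total benefit at least $U(k)/(1+\eta)-\zeta$. Assign the $n$ copies of each patient to schedules in proportions equal to $1-\zeta$ times the lottery weights, rounding down. Never call the remaining copies.

Each schedule, together with its patient, is a finite Markov chain with one recurrent class. So from any starting state, and over any interval of days, its expected number of calls and its expected total of $a_t\delta_{S_t}$ are within a constant $C$ of their stationary values.

Divide time into epochs of $n$ days. In each epoch, restart each copy on an independent uniform day among the first $L$, where $NC/L\le\zeta k/2$. On any given day, a copy whose schedule has rate $r$ then requests a call with probability at most $r+C/L$. The expected number of requests is thus at most $nk(1-\zeta/2)$.

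Given the states at the start of the epoch, the unconstrained copies are independent. By Hoeffding's inequality, the requests exceed $nk$ on some day of the epoch with probability at most $ne^{-cn}$, for a constant $c>0$. If this happens, make no calls from that day until the epoch ends.

By Lemma 1, the benefit per copy of the cohort is at least $(1-\zeta)\big(U(k)/(1+\eta)-\zeta\big)-o(1)$. Since $\zeta$ was arbitrary, the proposition follows. □
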